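# The Size of Linear Programs for Discrete Barycenters on Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Wasserstein barycenter of $n$ evenly weighted measures on a $d$-dimensional grid of length $K$ lies in an $n$-times-finer grid. Borgwardt and Patterson used this fact to obtain an exact linear program with $O(n^{d+1}K^{2d})$ variables. We determine how far this size can be reduced among all linear programs that, like theirs, contain the masses only in the right-hand side.

Fix $d\ge2$ and even weights. First, we prove that for all $K\ge2$ and large $n$, every such exact program has at least $K^dn^{d-o(1)}$ inequalities, and we give one with $O((nK)^d\log(nK))$ inequalities. Thus the finer grid dictates the size of the program, whatever its variables represent, already for $2\times2$ images. Second, programs with additive error $\delta$ need $\min(n,\delta^{-1/2})^{d-o(1)}$ inequalities. Third, for $n\ge3^d-1$ and $p\ge2$, there are $n$ supports of $p$ points each, in general position, for which exact programs need $(np)^{d-o(1)}$ inequalities. The lower bounds use no complexity assumptions. They come from a matrix built on the parallelogram law over a finite field.

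## 1 Introduction

Wasserstein barycenters are used to average probability distributions in statistics, economic matching and image processing [1,4]. Images are the standard example. Each image is a measure on a grid of pixels, and the exact average of $n$ images generally needs a grid that is $n$ times finer. Borgwardt and Patterson [6] studied how to keep the resulting linear programs small. We ask how small they can be made.

### 1.1 Discrete Barycenters

Let $T_1,\dots,T_n\subset\mathbb R^d$ be finite sets, and let $\lambda_1,\dots,\lambda_n>0$ be weights with sum $1$. Let $\Delta$ be the set of mass vectors $\mu=(\mu_1,\dots,\mu_n)$, where $\mu_i$ is a probability measure on $T_i$. A *barycenter* is a probability measure $P$ on $\mathbb R^d$ that attains
$$\varphi(\mu)=\min_P\sum_{i=1}^n\lambda_iW_2(P,\mu_i)^2,$$
where $W_2$ is the quadratic Wasserstein distance. The weights are *even* if all $\lambda_i=1/n$.

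A tuple $x=(x_1,\dots,x_n)$ in $S^*=T_1\times\dots\times T_n$ has the weighted mean $\bar x=\sum_i\lambda_ix_i$ and the cost
$$c(x)=\sum_i\lambda_i\|x_i-\bar x\|^2=\sum_i\lambda_i\|x_i\|^2-\|\bar x\|^2=\sum_{i<j}\lambda_i\lambda_j\|x_i-x_j\|^2.\tag{1}$$
The value $\varphi(\mu)$ is the least expectation of $c$ over all couplings of $\mu_1,\dots,\mu_n$ [1,4]. This linear program is called LP (general) in [6].

### 1.2 The Set $S$ and the Finer Grid

Barycenters are supported on $S=\{\bar x:x\in S^*\}$ [4]. The data are *in general position* if distinct tuples have distinct means. They are *grid-structured* if the weights are even and every $T_i$ is $\{0,\dots,K-1\}^d$. Then $S$ is the finer grid, with $(nK-n+1)^d$ points.

Each point of $S$ is the barycenter of suitable Dirac measures, so none can be discarded before the masses are known. This does not give a lower bound, because a program need not have a variable for each possible support point. On the line, for example, the monotone coupling is optimal for all pairs of measures at once. By (1), $\varphi$ is then a weighted sum of $\binom n2$ transportation problems, although $S$ can be exponentially large.

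### 1.3 Linear Programming Models

The four programs in [6] are set up from the supports and weights, and the masses enter only through the right-hand side. We consider all programs with this property.

**Definition 1.** A *model with error $\delta$* for $T_1,\dots,T_n$ and $\lambda$ is a linear program
$$\operatorname{val}(\mu)=\min\{\gamma^Tv:\ Av\ge b(\mu),\ A'v=b'(\mu)\}$$
such that $|\operatorname{val}(\mu)-\varphi(\mu)|\le\delta$ for all $\mu\in\Delta$. Here $\gamma,A,A'$ are real and independent of $\mu$, and $b,b'$ are affine. The *size* of the model is its number of inequalities. The model is *exact* if $\delta=0$.

In standard form, the size is the number of variables. The definition allows unlimited preprocessing of the supports. It makes no difference whether zero masses are admitted, since $\operatorname{val}$ and $\varphi$ are continuous on closed polyhedral domains. Setting masses to zero turns a model for the $T_i$ into one for any nonempty subsets of the $T_i$.

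Much has been learned since [6]. Altschuler and Boix-Adserà showed that barycenters are NP-hard to compute when $d$ is part of the input [3], and computable in polynomial time for fixed $d$ [2]. Wärnsäter, Ringh and Karlsson [18] gave another polynomial algorithm for fixed $d$, with $O((\sum_i|T_i|)^d)$ candidate points per iteration. There are also column generation methods [7] and an approximation scheme [17]. These works give no lower bound on the size of a model in fixed dimension.

Such bounds belong to the theory of extended formulations begun by Yannakakis [19]. Rothvoss [16] proved that a polynomially solvable problem can require large programs. Kwan, Sauermann and Zhao [15] constructed polytopes of small dimension that need almost as many inequalities as they have vertices. We find a similar obstruction in the barycenter problem.

### 1.4 Contributions and Outline

Throughout, $d\ge2$ is fixed. Constants in $O(\cdot)$ and the meaning of "large" depend only on $d$. We write
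$$\Lambda(t)=t^d\exp\big(-C(\log t)^{2/3}\big)=t^{d-o(1)},$$
where $C$ depends only on $d$ and may change between occurrences. For grid-structured data with $K\ge2$ and large $n$, the sizes are as follows.

| Exact model | Size |
|---|---|
| LP (original) in [6] | $O(n^{d+1}K^{2d})$ |
| LP (layered), Theorem 1 | $O((nK)^d\log(nK))$ |
| Every model, Theorem 3 | at least $K^d\Lambda(n)$ |

So the program in [6] can be reduced by a factor of about $nK^d$, and essentially no further.

In **Section 2**, we construct LP (layered) from two known tools: the coordinatewise transport of Auricchio, Bassetti, Gualandi and Veneroni [5], and Goemans' formulation of the permutahedron [10]. Its purpose is to show that the lower bound is nearly sharp.

**Section 3** contains the main argument, a lower bound on the nonnegative rank of a matrix of violated quadratic equations. Its general plan comes from earlier work. Göös, Jain and Watson [11] used the number of violated constraints of an inconsistent system, minus one, as a slack. Testing a factorization against a signed measure follows [9,14,16], and our partition of a set of rows adapts the one in [12,13]. Those lifting arguments give each variable of the system its own independent block of the input. Our equations instead read many linear combinations of the same $d$ vectors, which leads to the exact exponent $d$.

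In **Section 4**, we find this matrix among the dual slacks of a barycenter problem.

**Section 5** derives the lower bounds for grids (Theorem 3), for approximate models (Theorem 4), and for data in general position (Theorem 5). We close with some remarks in Section 6.

## 2 An Improved Linear Program

### 2.1 Transport along a Line

Goemans [10] proved that the convex hull of all permutations of $(1,\dots,m)$ is a linear image of a polyhedron with $O(m\log m)$ inequalities. This has the following consequence.

**Lemma 1.** *Let $\nu_1,\dots,\nu_p$ be nonnegative measures of equal total mass, with $\nu_i$ on $\{0,\dots,m_i\}$, and let $m=\sum_im_i\ge2$. The minimum of $-\int(x_1+\dots+x_p)^2$ over their couplings is the value of a minimization LP with $O(m\log m)$ inequalities, in which the $\nu_i$ appear only linearly in the right-hand side.*

*Proof.* The sum $x_1+\dots+x_p$ counts how many of the $m$ events $\{x_i\ge t\}$, $1\le t\le m_i$, occur. Their masses $\alpha_1,\dots,\alpha_m$ are linear in the $\nu_i$. Hence
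$$\int(x_1+\dots+x_p)^2\le\sum_{j,j'}\min(\alpha_j,\alpha_{j'}),$$
with equality for the monotone coupling, in which the events are nested. The $j$-th largest mass occurs $2j-1$ times on the right. By the rearrangement inequality, the desired minimum equals $\max_\pi\sum_j(1-2\pi_j)\alpha_j$ over all permutations $\pi$. Write this as an LP over Goemans' polyhedron and take the dual. ∎

Let $I=\{0,\dots,K-1\}$ and $J=\frac1n\{0,\dots,n(K-1)\}$. For measures of equal mass on $I$ and $J$, let $\operatorname{tr}(\nu,\nu')$ be their optimal quadratic transport cost. For $n$ measures of equal mass on $I$, let $\operatorname{bar}(\nu_1,\dots,\nu_n)$ be the least integral of the evenly weighted cost (1) over their couplings.

By Lemma 1, both quantities are values of LPs with $O(nK\log(nK))$ inequalities. For $\operatorname{bar}$, this follows from (1). For $\operatorname{tr}$, it follows from
$$(x-y/n)^2=(1+\tfrac1n)x^2+(\tfrac1n+\tfrac1{n^2})y^2-\tfrac1n(x+y)^2.$$

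### 2.2 LP (layered): One Coordinate at a Time

We move each measure to the finer grid in its first $d-1$ coordinates, one after the other. The last coordinate is treated for all measures together.

For $0\le l<d$, introduce variables describing a measure $\nu_i^l$ on $J^l\times I^{d-l}$. Let $\mathcal L_l$ be the set of lines parallel to the $l$-th axis that meet $J^{l-1}\times I^{d-l+1}$. The program is
$$\begin{aligned}
\min\ \ &\frac1n\sum_{i=1}^n\sum_{l=1}^{d-1}\sum_{L\in\mathcal L_l}\operatorname{tr}(\nu_i^{l-1}|_L,\nu_i^l|_L)+\sum_{L\in\mathcal L_d}\operatorname{bar}(\nu_1^{d-1}|_L,\dots,\nu_n^{d-1}|_L)\\
\text{s.t.}\ \ &\nu_i^0=\mu_i,\quad\nu_i^l\ge0\qquad\forall i,\ \forall l,\\
&\nu_i^{l-1}(L)=\nu_i^l(L)\qquad\forall i,\ \forall\,1\le l<d,\ \forall L\in\mathcal L_l,\\
&\nu_1^{d-1}(L)=\dots=\nu_n^{d-1}(L)\qquad\forall L\in\mathcal L_d,
\end{aligned}\tag{layered}$$
where each term of the objective is replaced by its LP from Section 2.1.

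**Theorem 1.** *For grid-structured data with $n,K\ge2$, LP (layered) is an exact model of size $O((nK)^d\log(nK))$.*

*Proof.* Let $(X_1,\dots,X_n)$ be an optimal coupling with mean $Z\in J^d$. Take $\nu_i^l$ to be the law of $(Z_1,\dots,Z_l,X_{i,l+1},\dots,X_{i,d})$. This solution is feasible, and its value is at most $\frac1n\sum_i\mathbb E\|X_i-Z\|^2=\varphi(\mu)$.

Conversely, take a feasible solution. Draw a line $L\in\mathcal L_d$ with probability $\nu_1^{d-1}(L)$, and draw $n$ points on it from the normalized optimal coupling for $\operatorname{bar}$. Let $Z$ be their mean. The $i$-th point has law $\nu_i^{d-1}$. Move it back through the optimal plans for $\operatorname{tr}$, for $l=d-1,\dots,1$, to a point $X_i$ with law $\mu_i$. Step $l$ changes only coordinate $l$. So the value of the solution is at least $\frac1n\sum_i\mathbb E\|X_i-Z\|^2\ge\varphi(\mu)$.

For each $l<d$ there are at most $n^lK^{d-1}\le(nK)^{d-1}$ terms $\operatorname{tr}$, and there are at most $(nK)^{d-1}$ terms $\operatorname{bar}$. The $\nu_i^l$ require at most $d(nK)^d$ sign constraints. This gives the size. ∎

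## 3 A Matrix of Large Nonnegative Rank

The *nonnegative rank* $\operatorname{rk}_+$ of a nonnegative matrix is the least number of nonnegative rank-one matrices that sum to it.

The idea is easiest to see for $d=2$. Every quadratic form $f$ satisfies
$$f(y_1+y_2)+f(y_1-y_2)=2f(y_1)+2f(y_2).$$
Prescribe values for the four terms that contradict this law. Then every pair $(y_1,y_2)$ violates at least one of four equations. Each equation reads a single linear combination of $y_1$ and $y_2$. We will see that a nonnegative factorization of the number of violations, minus one, nevertheless needs almost one term for each pair.

### 3.1 Inconsistent Quadratic Equations

Let $q$ be an odd prime, $\mathbb F=\mathbb F_q$, and $r\ge1$. Define the set of directions
$$\mathcal D=\{-1,0,1\}^d\setminus\{0\},\qquad N=|\mathcal D|=3^d-1.$$
In this section we regard $\mathcal D$ as a subset of $\mathbb F^d$.

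The rows of our matrix are indexed by $Y\in\mathbb F^{d\times r}$. For $a\in\mathbb F^d$, write $Y_a=a^TY\in\mathbb F^r$. The columns are indexed by the families $Q=(B_a,\beta_a)_{a\in\mathcal D}$, with $B_a\in\mathbb F^{r\times r}$ and $\beta_a\in\mathbb F$, that satisfy
$$\sum_aa_ia_jB_a=0\quad\text{for all }i,j,\qquad\qquad\sum_a\beta_a=1.\tag{2}$$
Put $Q_a(z)=zB_az^T+\beta_a$ and $Q(Y)=(Q_a(Y_a))_{a\in\mathcal D}$. Expanding $Y_a$ in the rows of $Y$ and using (2) gives $\sum_aQ_a(Y_a)=1$. Therefore
$$M(Y,Q)=|\{a\in\mathcal D:Q_a(Y_a)\ne0\}|-1$$
lies between $0$ and $N-1$. We write $M+\frac12$ for the matrix with $\frac12$ added to each entry.

Call $\theta\in\mathbb F^{\mathcal D}$ *thin* if its support lies in a proper linear subspace of $\mathbb F^d$. We need two algebraic facts.

**Lemma 2.**

*(a) The set $\mathcal D$ is not covered by two linear hyperplanes of $\mathbb F^d$.*

*(b) Let $\theta$ be thin, and let $u\in\mathbb F^d$ satisfy $a_0\cdot u\ne0$ for some $a_0\in\operatorname{supp}\theta$. Then there is $\zeta\in\mathbb F^{\mathcal D}$ with*
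$$\sum_a\zeta_aaa^T=0\qquad\text{and}\qquad\sum_a\zeta_a\theta_a(a\cdot u)^2\ne0.$$

*Proof.* We first show that a homogeneous polynomial of degree $2$ or $3$ that vanishes on $\mathcal D$ is zero. It vanishes on all of $\{-1,0,1\}^d$. Replacing each monomial $a_i^3$ by $a_i$ preserves its values there and keeps distinct monomials distinct. The result has degree at most $2$ in each variable and vanishes on a product of three-element sets. So all its coefficients are zero.

Part (a) follows by applying this to a product of two linear forms.

Suppose (b) fails. Then the vector $(\theta_a(a\cdot u)^2)_a$ lies in the span of the vectors $(a_ia_j)_a$. It thus agrees on $\mathcal D$ with a quadratic form $f$, and $f(a_0)\ne0$. Choose $v\ne0$ orthogonal to $\operatorname{supp}\theta$. The nonzero cubic form $f(a)(a\cdot v)$ vanishes on $\mathcal D$, a contradiction. ∎

### 3.2 Spread Sets of Rows

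Fix the parameters
$$k=\lceil\sqrt r\,\rceil,\qquad C_0=d(5N+d+3),\qquad\tau=q^{-C_0k}.$$
Let $W$ be a proper subspace of $\mathbb F^d$. A nonempty set $\mathcal P$ of rows is *$W$-spread* if

- $Y_a$ is constant on $\mathcal P$ for each $a\in W$, and
- $\Pr_{Y\in\mathcal P}[Y_a=z]\le\tau$ for each $a\in\mathbb F^d\setminus W$ and $z\in\mathbb F^r$.

All probabilities and expectations in this section refer to uniform distributions.

**Lemma 3.** *Every set of rows can be partitioned into spread sets, each for its own proper subspace, and a remainder of at most $\tau^{-d}$ rows.*

*Proof.* It suffices to find a spread subset in any set $\mathcal A$ with $|\mathcal A|>\tau^{-d}$, since we can remove it and repeat. A *$W$-fiber* consists of all $Y\in\mathcal A$ with prescribed values $Y_a$ for $a\in W$. Choose $W$ of largest dimension that has a fiber $\mathcal P$ with
$$|\mathcal P|\ge\tau^{\dim W}|\mathcal A|.$$
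The zero subspace qualifies, so $W$ exists. It is proper because $|\mathcal P|>1$. For $a\notin W$, the set $\{Y\in\mathcal P:Y_a=z\}$ is a fiber for $W+\mathbb Fa$. By maximality, its size is less than $\tau^{\dim W+1}|\mathcal A|\le\tau|\mathcal P|$. ∎

Let $\chi(t)=\exp(2\pi\mathrm it/q)$ for $t\in\mathbb F$. The next lemma says that a thin combination of the equations is nearly unbiased on a spread set, for all but a tiny fraction of the columns.

**Lemma 4.** *Let $\mathcal P$ be $W$-spread, and let $\theta$ be thin with $\operatorname{supp}\theta\not\subset W$. Then*
$$\mathbb E_Q\big|\mathbb E_{Y\in\mathcal P}\,\chi(\theta\cdot Q(Y))\big|^{2k}\le4^kq^{-(5N+d)k^2}.$$

*Proof.* Let $U=W^\perp$ and $d'=\dim U$. Choose $a_0\in\operatorname{supp}\theta\setminus W$ and $u\in U$ with $a_0\cdot u\ne0$. Take $\zeta$ from Lemma 2(b), and put
$$H=\sum_a\zeta_a\theta_aaa^T.$$
This matrix is symmetric, and $u^THu\ne0$.

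For $B\in\mathbb F^{r\times r}$, replacing every $B_a$ by $B_a+\zeta_aB$ preserves (2), so it permutes the columns. It adds the entrywise inner product $\langle B,Y^THY\rangle$ to $\theta\cdot Q(Y)$. Expand the $2k$-th power using independent $Y^1,\dots,Y^{2k}\in\mathcal P$, and average over $B$. This bounds the moment by the probability that
$$\sum_{l=1}^{2k}\varepsilon_l(Y^l)^THY^l=0,\tag{3}$$
where $\varepsilon_l=1$ for $l\le k$ and $\varepsilon_l=-1$ otherwise.

We show that (3) forces many linear dependencies. Let $V_0=\{Y_a:a\in W\}\subset\mathbb F^r$, which is the same subspace for all $Y\in\mathcal P$. Let $V_l$ be the sum of $V_{l-1}$ and the row space of $Y^l$. The map $a\mapsto Y^l_a$ induces a surjection from $\mathbb F^d/W$ onto $V_l/V_{l-1}$. Hence $\dim V_l-\dim V_{l-1}\le d'$, with equality unless $Y^l_a\in V_{l-1}$ for some $a\notin W$. In the latter case, call $l$ *deficient*.

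Consider the linear map
$$V_0^\perp\to U^{2k},\qquad\xi\mapsto(Y^1\xi,\dots,Y^{2k}\xi).$$
Its kernel is $V_{2k}^\perp$, so its image $E$ has dimension $\dim V_{2k}-\dim V_0$.

Equip $U^{2k}$ with the symmetric bilinear form $\sum_l\varepsilon_lv_l^THv_l'$. Since $u^THu\ne0$, this form has rank at least $2k$, and its radical has dimension at most $2kd'-2k$. If (3) holds, then $E$ is contained in its own orthogonal space under this form. Therefore
$$\dim E\le(2kd'-\dim E)+(2kd'-2k),$$
that is, $\dim E\le2kd'-k$. A deficient index loses at most $d$ dimensions, so at least $k/d$ indices are deficient.

Finally, $\dim V_{l-1}\le2kd$. Given $Y^1,\dots,Y^{l-1}$, spreadness shows that $l$ is deficient with probability at most $q^dq^{2kd}\tau\le q^{3kd}\tau<1$. A union bound over sets of indices bounds the probability of (3) by
$$4^k(q^{3kd}\tau)^{k/d}=4^kq^{-(5N+d)k^2}.\qquad∎$$

### 3.3 The Rank Bound

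The matrix $M$ has $q^{dr}$ rows. For large $r$, its nonnegative rank is close to this number, even after a shift.

**Theorem 2.** *For $d\ge2$, every odd prime $q$ and every $r\ge1$,*
$$\operatorname{rk}_+(M+\tfrac12)\ge q^{\,dr-C_0dk-2N}=q^{\,dr-O(\sqrt r)}.$$

*Proof.* We test a factorization against the function
$$\psi(Y,Q)=\sum_{\theta\text{ thin}}\chi(\theta\cdot Q(Y)).$$
It is real because the thin vectors are closed under negation, and $|\psi|\le q^N$.

*Step 1: $\psi$ is negative on $M+\frac12$.* For fixed $Y$ and $(B_a)_a$, the vector $Q(Y)$ is uniform among the vectors with coordinate sum $1$. So $\mathbb E\chi(\theta\cdot Q(Y))=0$ unless $\theta$ is a constant vector.

Let $\theta$ be thin, $t\in\mathbb F$, and let $\mathbf 1_a\in\mathbb F^{\mathcal D}$ be the indicator of $a$. As $d\ge2$, the vector $t\mathbf 1_a$ is thin. By Lemma 2(a), $\theta+t\mathbf 1_a$ has a zero coordinate, so it is constant only if $\theta=-t\mathbf 1_a$. Consequently
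$$\mathbb E\big[\psi\,\chi(tQ_a(Y_a))\big]=1\qquad\text{for all }t\text{ and }a.$$
Taking $t=0$ gives $\mathbb E\psi=1$. Averaging over $t$ gives $\mathbb E[\psi\,\mathbf 1_{Q_a(Y_a)=0}]=1$. Thus $\mathbb E[\psi\,\mathbf 1_{Q_a(Y_a)\ne0}]=0$ for every $a$, and
$$\mathbb E\big[\psi\,(M+\tfrac12)\big]=-\tfrac12.\tag{4}$$

*Step 2: $\psi$ is almost nonnegative on rectangles.* Let $\mathcal B$ be a set of columns, and let $\mathcal P$ be $W$-spread. All $\theta$ supported in $W$ are thin. Their terms in $\psi$ sum to $q^{|\mathcal D\cap W|}$ if $Q(Y)$ vanishes on $\mathcal D\cap W$, and to $0$ otherwise. This contribution is nonnegative.

For the other terms, put $\eta=1/(4Nq^N)$ and use $t\le\eta+(t/\eta)^{2k}$ for $t\in[0,1]$. Since $N\ge8$, we have $8N\le q^N$ and $2/\eta\le q^{2N}$. Lemma 4 gives
$$\begin{aligned}
\mathbb E_Q\big[\mathbf 1_{\mathcal B}\,\mathbb E_{Y\in\mathcal P}\psi\big]
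&\ge-q^N\eta\Pr[\mathcal B]-q^N(2/\eta)^{2k}q^{-(5N+d)k^2}\\
&\ge-\frac{\Pr[\mathcal B]}{4N}-q^{-dr}.
\end{aligned}$$
Now let $\mathcal A$ be any set of rows, and partition it by Lemma 3. Sum the last inequality over the spread sets, with weights $|\mathcal P|q^{-dr}$. Use $|\psi|\le q^N$ on the at most $q^{C_0dk}$ remaining rows. We obtain
$$\mathbb E[\psi\,\mathbf 1_{\mathcal A}\mathbf 1_{\mathcal B}]\ge-\frac1{4N}\mathbb E[\mathbf 1_{\mathcal A}\mathbf 1_{\mathcal B}]-2q^{N+C_0dk-dr}.\tag{5}$$
Both sides are affine in each of the two indicators. So (5) remains true when they are replaced by functions with values in $[0,1]$.

*Step 3: conclusion.* Write $M+\frac12$ as a sum of $R$ nonnegative rank-one matrices. All entries are at most $N$. So each summand is $N$ times a product of a row function and a column function with values in $[0,1]$. Summing (5) and using (4) gives
$$-\tfrac12\ge-\tfrac14-2NR\,q^{N+C_0dk-dr}.$$
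Hence $R\ge q^{dr-C_0dk-N}/(8N)\ge q^{dr-C_0dk-2N}$. ∎

We will encode $\mathbb F^r$ by integers with $r$ digits in base $2dq+1$. The following choice of parameters makes this encoding efficient.

**Corollary 1.** *For every large $\ell$ there are $q$ and $r$ with $(2dq+1)^r\le\ell$ and $\operatorname{rk}_+(M+\frac12)\ge\Lambda(\ell)$.*

*Proof.* Let $r=\lceil(\log\ell)^{2/3}\rceil$. Then $\ell^{1/r}$ is large, and Bertrand's postulate gives an odd prime $q$ between $\ell^{1/r}/(6d)$ and $\ell^{1/r}/(3d)$. We have $(2dq+1)^r\le\ell$ and $q^{dr}\ge\ell^d(6d)^{-dr}$. Both $r$ and $\sqrt r\log q$ are $O((\log\ell)^{2/3})$, so the claim follows from Theorem 2. ∎

## 4 From the Matrix to Barycenters

### 4.1 Slack Functions

A function on $S^*$ is *separable* if it has the form $\sum_iu_i(x_i)$. A *slack function* is a nonnegative function $\sigma$ on $S^*$ such that $c-\sigma$ is separable. These are the slacks of the feasible dual solutions of LP (general).

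The next lemma is the factorization argument of Yannakakis [19], with the shift for approximations from [8].

**Lemma 5.** *Suppose there is a model of size $s$ with error $\delta$. For any finite family of slack functions $\sigma$, the matrix $(\sigma(x)+2\delta)_{x,\sigma}$ has nonnegative rank at most $s+\sum_i|T_i|+2$.*

*Proof.* Consider the polyhedron of all $(\mu,v)$ with $\mu\in\Delta$ and $v$ feasible for $\mu$. It is described by equations and $s+\sum_i|T_i|$ affine inequalities $F_j(\mu,v)\ge0$.

Write $c-\sigma=\sum_iu_i(x_i)$ and $u\cdot\mu=\sum_i\int u_i\,d\mu_i$. Since $\sigma\ge0$, every coupling costs at least $u\cdot\mu$. So $\gamma^Tv\ge\varphi(\mu)-\delta\ge u\cdot\mu-\delta$ on the polyhedron. By Farkas' lemma there are $\alpha_j(\sigma)\ge0$ such that, on the polyhedron,
$$\gamma^Tv-u\cdot\mu+\delta=\alpha_0(\sigma)+\sum_j\alpha_j(\sigma)F_j(\mu,v).$$
For $x\in S^*$, let $\mu^x$ consist of the Dirac measures at $x_1,\dots,x_n$, and let $v^x$ be optimal for $\mu^x$. Then
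$$\sigma(x)+2\delta=\big(c(x)+\delta-\gamma^Tv^x\big)+\alpha_0(\sigma)+\sum_j\alpha_j(\sigma)F_j(\mu^x,v^x).$$
The first term is nonnegative because $\varphi(\mu^x)=c(x)$. This is the required factorization. ∎

### 4.2 Staircases

We now regard $\mathcal D$ as a subset of $\mathbb Z^d$. Our instances allow the mean to take many small steps in each of these directions.

**Definition 2.** A *staircase of length $\ell$ and step $h>0$* is a family of functions $z_{a,j}:S^*\to\{0,1\}$, for $a\in\mathcal D$ and $1\le j\le\ell$, with three properties.

1. Each $z_{a,j}$ depends on only one component $x_i$.
2. There is a fixed $x_0\in\mathbb R^d$ with $\bar x=x_0+h\sum_{a,j}z_{a,j}(x)\,a$ for all $x$.
3. For all integers $0\le t_a\le\ell$, some tuple has $z_{a,j}=1$ exactly for the pairs with $j\le t_a$.

For the basic example, write $a=a^+-a^-$ with $a^+,a^-\in\{0,1\}^d$. For each $a\in\mathcal D$, take $\ell$ measures of weight $h$ with support $\{a^-,a^+\}$. Let $z_{a,j}$ indicate that the $j$-th of them uses $a^+$. Give any other measure the support $\{0\}$. We call this the *cube instance*.

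**Lemma 6.** *Suppose there is a staircase of length $\ell\ge(2dq+1)^r$ and step $h$. Then there are tuples $x^Y$ and slack functions $\sigma_0$ and $\sigma_Q$, for all rows $Y$ and columns $Q$ of $M$, such that*
$$\sigma_0(x^Y)=0,\qquad\sigma_Q(x^Y)=h^2M(Y,Q).$$
*Moreover, $(\sigma_Q-\sigma_0)/h^2$ is an affine function of the $z_{a,j}$, with coefficients in $[-1,1]$ and constant term in $[-N,N]$.*

*Proof.* We first transfer the equations to the integers. Let $m=((2dq+1)^r-1)/2$. Every integer $X\in[-m,m]$ has a unique expansion in base $2dq+1$ with $r$ digits between $-dq$ and $dq$. Let $[X]\in\mathbb F^r$ be its vector of digits modulo $q$. Call such an $X$ *proper* if all its digits lie in $\{0,\dots,q-1\}$.

Each $Y$ corresponds to a unique $y\in\mathbb Z^d$ with proper coordinates such that $[y_i]$ is the $i$-th row of $Y$. No carries occur in $a\cdot y$ for $a\in\mathcal D$. So $|a\cdot y|\le m$ and $[a\cdot y]=Y_a$.

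Fix $Q$, and define $g_a:\mathbb Z\to\{0,1\}$ as follows. Set $g_a(X)=0$ if $|X|\le m$, $Q_a([X])=0$, and, in case $a$ is one of the standard basis vectors $e_i$, $X$ is proper. Otherwise set $g_a(X)=1$. Then
$$\sum_ag_a(a\cdot y)-1\ge0\qquad\text{for all }y\in\mathbb Z^d.\tag{6}$$
Indeed, if all $y_i$ are proper, the left side equals $M(Y,Q)$. If some $y_i$ is not proper, then $g_{e_i}(y_i)=1$.

Next we use the cost. For a tuple $x$, put
$$X_a=\sum_jz_{a,j}-m,\qquad w=\sum_aX_aa.$$
Since $\sum_aa=0$, we have $\bar x=x_0+hw$. By (1), the function $c+h^2\|w\|^2$ is separable.

Let $\kappa=2\cdot3^{d-1}$, so that $\sum_aaa^T$ is $\kappa$ times the identity. Expanding the squares gives
$$\kappa\sum_aX_a^2-\|w\|^2=\frac1\kappa\sum_a(\kappa X_a-a\cdot w)^2.\tag{7}$$
So the left side is a nonnegative integer. If it is zero, then $X_a=a\cdot y$ for all $a$, where $y=w/\kappa$, and $y_i=X_{e_i}$ is an integer. Conversely, it is zero whenever $X_a=a\cdot y$ for some $y$ and all $a$.

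Let $f_a(X)=\kappa X^2+g_a(X)$. Then every tuple satisfies
$$\sum_af_a(X_a)-\|w\|^2-1\ge0.\tag{8}$$
This is immediate if (7) is at least $1$, and it follows from (6) if (7) is zero.

It remains to replace $f_a(X_a)$ by a separable function. Define
$$L_a=f_a(-m)+\sum_{j=1}^\ell\big(f_a(j-m)-f_a(j-m-1)\big)z_{a,j}.$$
The second differences of $f_a$ are at least $2\kappa-2>0$, so these coefficients increase with $j$. Hence $L_a\ge f_a(X_a)$, with equality when the ones among $z_{a,1},\dots,z_{a,\ell}$ come first. By (8),
$$\sigma_Q=h^2\Big(\sum_aL_a-\|w\|^2-1\Big)$$
is a slack function. Define $\sigma_0$ in the same way, with all $g_a=0$ and without the term $-1$. It is a slack function by (7). The claim on $\sigma_Q-\sigma_0$ holds because the $g_a$ take values in $\{0,1\}$.

Finally, let $y$ correspond to $Y$, and let $x^Y$ be a tuple given by property 3 for $t_a=m+a\cdot y\in[0,2m]$. At this tuple, $X_a=a\cdot y$, the expression (7) vanishes, and $L_a=f_a(X_a)$. This gives the stated values. ∎

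Combining these results gives a general lower bound.

**Corollary 2.** *If there is a staircase of large length $\ell$ and step $h$, then every model with error $h^2/4$ has size at least $\Lambda(\ell)-\sum_i|T_i|-2$.*

*Proof.* Choose $q$ and $r$ by Corollary 1. By Lemma 6, the matrix in Lemma 5 for the functions $\sigma_Q$ contains $h^2(M+\frac12)$. ∎

## 5 Model Sizes

### 5.1 Grid-structured Data

Corollary 2, applied to the cube instance, already gives the bound $\Lambda(n)$. To gain the factor $K^d$, we place many copies of the cube in the grid.

**Theorem 3.** *Let $d\ge2$, $K\ge2$, and let $n$ be large. Every exact model for $n$ evenly weighted measures on $\{0,\dots,K-1\}^d$ has size at least $K^d\Lambda(n)$.*

*Proof.* Take the cube instance with $h=1/n$ and $\ell=\lfloor n/N\rfloor$, and denote its supports by $T_i^0$. Apply Lemma 6 with $q,r$ from Corollary 1. Distributing the constant term evenly over the $n\ge N$ measures, we can write
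$$\sigma_Q(\xi)-\sigma_0(\xi)=\sum_i\epsilon_i^Q(\xi_i),\qquad|\epsilon_i^Q|\le2/n^2.$$

Let $\mathcal O$ be the set of offsets $o\in(3\mathbb Z)^d$ for which $o+\{0,1\}^d$ lies in the grid. Then
$$|\mathcal O|=\lfloor(K+1)/3\rfloor^d\ge(K/4)^d.$$
Restrict the model to $T_i=\mathcal O+T_i^0$. Each point of $T_i$ has a unique form $x_i=o_i+\xi_i$. If $o_i=o_j$, then $\|x_i-x_j\|^2=\|\xi_i-\xi_j\|^2$. Otherwise $\|x_i-x_j\|^2\ge\|\xi_i-\xi_j\|^2+3$, because a coordinate with different offsets contributes at least $4$ in place of at most $1$.

For $o\in\mathcal O$ and a column $Q$, define
$$\sigma_{o,Q}(x)=c(x)-c(\xi)+\sigma_0(\xi)+\sum_{i:\,o_i=o}\epsilon_i^Q(\xi_i).$$
Then $c-\sigma_{o,Q}$ is separable. To check nonnegativity, let $t$ be the number of indices with $o_i=o$.

- If $t=n$, then $\sigma_{o,Q}(x)=\sigma_Q(\xi)\ge0$.
- If $t<n$, at least $t$ pairs have different offsets. By (1), $c(x)-c(\xi)\ge3t/n^2$, while the last sum is at least $-2t/n^2$.

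So $\sigma_{o,Q}$ is a slack function.

Evaluate it at the translate of $x^Y$ by $o'\in\mathcal O$. The value is $M(Y,Q)/n^2$ if $o'=o$, and $\sigma_0(x^Y)=0$ otherwise. These values form a block diagonal matrix. Nonnegative rank is additive over its blocks, since a nonnegative rank-one summand can meet only one of them. Also $\operatorname{rk}_+M\ge\operatorname{rk}_+(M+\frac12)-1$. By Lemma 5, the size $s$ satisfies
$$s+nK^d+2\ge(K/4)^d\big(\Lambda(\ell)-1\big).$$
Since $d\ge2$, this gives $s\ge K^d\Lambda(n)$ for large $n$, uniformly in $K$. ∎

### 5.2 Approximate Models

Restricting the barycenter to a grid of spacing $t$ raises the cost by at most $dt^2/4$, because $\sum_i\lambda_i\|x_i-y\|^2=c(x)+\|y-\bar x\|^2$. For fixed $K$ and $\delta\le1$, error $\delta$ can thus be achieved with $O(\min(n,\delta^{-1/2})^d)$ candidate points. No model is substantially smaller than this number of points.

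**Theorem 4.** *Let $d\ge2$, $K\ge2$ and $\delta>0$, and suppose that $\rho=\min(n,\delta^{-1/2})$ is large. Every model with error $\delta$ for $n$ evenly weighted measures on $\{0,\dots,K-1\}^d$ has size at least $\Lambda(\rho)$.*

*Proof.* Let $g=\lceil2n/\rho\rceil$, $h=g/n$ and $\ell=\lfloor\rho/(3N)\rfloor$. Then $2/\rho\le h\le3/\rho$. Hence $\delta\le h^2/4$ and $N\ell g\le n$.

Form $N\ell$ groups of $g$ measures, and give the measures in each group identical masses. By the definition of $\varphi$, a group acts as one measure of weight $h$. Place all remaining measures at $0$ and merge them as well. After restricting the supports, we have a model of the same size, with error $h^2/4$, for a cube instance of length $\ell$ and step $h$. By Corollary 2, the size is at least $\Lambda(\ell)-2N\ell-3$, which gives the claim. ∎

In particular, error $1/n^2$ already requires size $n^{d-o(1)}$. The proof uses only measures on $\{0,1\}^d$, where $\varphi\le d$. So it also applies to models with relative error $\delta/d$.

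### 5.3 Data in General Position

Since Corollary 2 tolerates an error, it survives small perturbations of the supports.

**Theorem 5.** *Let $d\ge2$, $n\ge3^d-1$ and $p\ge2$, with $np$ large. For even weights, there are sets $T_1,\dots,T_n\subset\mathbb Q^d$ of $p$ points each, in general position, for which every exact model has size at least $\Lambda(np)$.*

*Proof.* For each $a\in\mathcal D$, give $\lfloor n/N\rfloor$ measures the support $\{0,a,\dots,(p-1)a\}$. Give the others the support $\{0\}$. A measure in direction $a$ has the $p-1$ indicators of the events $x_i\in\{ta,\dots,(p-1)a\}$, for $1\le t<p$. List these measure by measure, in increasing order of $t$. They form a staircase of step $h=1/n$ and length
$$\ell=(p-1)\lfloor n/N\rfloor\ge np/(4N).$$

Perturb the points so little that the cost of each tuple changes by at most $h^2/4$. Then enlarge the one-point supports to $p$ points. General position excludes only finitely many proper linear subspaces of configurations, so we can achieve it with rational coordinates.

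Take an exact model for the resulting sets, and set the masses of the added points to zero. The perturbation changes $\varphi$ by at most $h^2/4$. So this is a model with error $h^2/4$ for the unperturbed instance. By Corollary 2, its size is at least $\Lambda(\ell)-np-2$, which gives the claim. ∎

## 6 Concluding Remarks

For even weights, fixed $d\ge2$ and large $n$, the smallest exact model on a grid of length $K\ge2$ has size between $K^dn^{d-o(1)}$ and $O((nK)^d\log(nK))$. The input consists of only $nK^d$ numbers, and there is always a barycenter with at most that many support points [4]. Our lower bound shows that a program set up before the masses are known cannot take advantage of this sparsity. Methods that choose their variables after seeing the masses, such as those in [2,7,18], are not models in our sense, and we prove nothing about their running times.

Several questions remain. Our constants are large, so the bounds say nothing about instances as small as those in the experiments of [6]. We do not know whether the loss $\exp(O((\log n)^{2/3}))$ can be replaced by a power of $\log n$. The proof also depends on the additive relations among the directions of a grid. It would be interesting to find the exponent of $n$ when all measures share an arbitrary finite support, as in facility location.
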